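# A Square-Root Barrier for Sampling in Count Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Count flow matching (count-FM) transports one distribution of count vectors to another using one birth rate and one death rate per coordinate. Its output size does not depend on the count range, but its number of sampling steps does. We prove that this dependence is unavoidable for worst-case couplings, whatever the sampler. Suppose that counts are of order $N$, that every coordinate moves by between $N$ and $N+V$ units with $\sqrt N\le V\le N$, and that the rates are known to sufficiently many, but only polylogarithmically many, bits. In every fixed dimension $d\ge2$ there is a threshold at $V/\sqrt N$ rate evaluations, up to polylogarithmic factors. Below it, every sampler has Wasserstein error at least $V/\operatorname{polylog}N$ on some coupling, which is nearly the error of ignoring the network. Above it, a new sampler reaches total variation error $1/N$ on every such coupling. In particular, about $\sqrt N$ evaluations can be necessary. This holds even for one coordinate at total variation error of order $1/\log N$, where a categorical model needs a single evaluation. The construction also rules out polynomial convergence rates for sampling two-dimensional continuous flow matching with worst-case couplings and logarithmic precision.

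## 1 Introduction

Gene-expression profiles and neural recordings are vectors of counts whose entries can span a wide range. A generative model for such data has two costs, the size of its network and the number of evaluations needed to draw a sample. Categorical flow models (Gat et al., 2024) output a probability for every count level, so the first cost grows with the range. Count-FM (Wei and Pearson, 2026) avoids this by outputting only the rates of unit births and deaths, for an arbitrary coupling of source and target. Its authors observe that the second cost still grows with the displacement, and they propose better simulation schemes as a remedy. This leaves a basic question: does the growth come from the sampler, or from the parameterization itself?

For displacements of order $N$, the error bound of Wei and Pearson becomes informative only after order $N^2$ steps, and event-by-event simulation (Gillespie, 1977) uses order $N$ evaluations. Batching achieves a square-root cost for population protocols and reaction networks (Berenbrink et al., 2020; Petrack and Doty, 2025), but it relies on explicit mass-action rates. Pham et al. (2026) give convergence guarantees for discrete flow matching on $\mathbb Z_m^d$. Other count models fix a point source (Shenfeld et al., 2026), or learn endpoint posteriors or finite-time transitions instead of rates (Fishman et al., 2026; Wei, 2026).

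Gaussian diffusion suggests that the range should hardly matter, since there the cost is polylogarithmic in the scale of the data and in the accuracy (Chen et al., 2026). The polynomial lower bounds known for diffusion sampling come from high dimension (Xun and Price, 2026; arXiv:2612.27482; arXiv:2612.31494). For general couplings, finitely many velocity evaluations cannot determine the score exactly (arXiv:2612.40989), but this does not limit approximate sampling. We know of no earlier lower bound in the count range that applies to all samplers.

We show that the growth comes from the parameterization. The relevant quantity is the spread $V$ of the displacements divided by the noise $\sqrt N$ of the bridge. The paper makes three contributions.

- We prove that every sampler using finite-precision rates needs $V/\sqrt N$ evaluations on some coupling, up to factors polynomial in the precision and $\log N$. With two coordinates, a smaller budget leaves a Wasserstein error nearly as large as $V$ (Theorem 1).
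- We give a sampler that matches this bound up to logarithms in every fixed dimension, for all couplings whose displacements lie in $[N,N+V]$ and whose counts are $O(N)$. It needs no smoothness assumption (Theorem 2).
- We derive a separation from categorical models, a change of training target that removes the barrier in fixed dimension, and a worst-case lower bound for continuous flow matching (Section 4).

## 2 Method

This section fixes the model of computation, explains the hard couplings, and describes the sampler. Appendix A proves the lower bounds, and Appendix B analyzes the sampler.

### 2.1 Count bridge and rate evaluations

Let $N\ge2$ and $V$ be integers with $\sqrt N\le V\le N$, and put
$$Q=V/\sqrt N .$$
Let $\mathcal C_d(N,V)$ be the set of couplings $\pi$ on $\mathbb N_0^d\times\mathbb N_0^d$ under which every coordinate satisfies
$$0\le x_0^{(i)}<8N,\qquad N\le n_i:=x_1^{(i)}-x_0^{(i)}\le N+V .$$
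All counts are then at most $10N$. The source and target marginals are $p_0$ and $p_1$.

Given its endpoints, the count-FM bridge adds an independent $\mathrm{Binomial}(n_i,t)$ variable to each coordinate of $x_0$. Its marginal and its birth flux are
$$p_t(x)=\sum_{x_0,x_1}\pi(x_0,x_1)\prod_{l=1}^d\mathrm{Bin}\big(x^{(l)}-x_0^{(l)};n_l,t\big),$$
$$J_{t,i}(x)=\sum_{x_0,x_1}\pi(x_0,x_1)\,\frac{x_1^{(i)}-x^{(i)}}{1-t}\prod_{l=1}^d\mathrm{Bin}\big(x^{(l)}-x_0^{(l)};n_l,t\big).\tag{1}$$
The marginal birth rates are $\lambda_{t,i}=J_{t,i}/p_t$, and on this class the death rates vanish. Started from $p_0$, the Markov process with these rates has law $p_t$ at time $t$ (Holderrieth et al., 2025; Wei and Pearson, 2026).

We model a trained network as a **$b$-bit oracle**. This is a measurable function $O(x,t)$ on $\mathbb Z^d\times[0,1)$ that is within $2^{-b}$ of every marginal rate whenever $p_t(x)>0$. One evaluation returns all rates at one pair $(x,t)$.

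A **sampler** is any randomized algorithm that knows $p_0,d,N,V,b$, evaluates $O$ adaptively, and outputs a vector with law $\widehat p$. Its other computation is unrestricted, and it need not follow the flow. We compare $\widehat p$ with $p_1$ in total variation $D_{\mathrm{TV}}$ and in the Wasserstein distance $W_1$ for the $\ell_1$ norm.

### 2.2 Couplings with a hidden time window

Start with one coordinate, a uniform source, and a displacement that is independent of the source and has mean $M$. Away from the boundary, the density is flat and the birth rate equals $M$. A Poisson process of rate $M$ transports any density, so a ripple that it carries leaves no trace in the rate. The rate reveals a ripple only while the ripple is being created.

We therefore want a ripple that appears during a short, unknown time window. The difficulty is that the rates cannot be prescribed, because they must come from a coupling through (1).

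We use displacements with law $\mathrm{Poisson}(M+u)$, which we call streams of speed $M+u$. The central stream $u=0$ carries a ripple of frequency $k$. A fan of other streams carries the opposite ripple, with signed weights
$$\sigma_{k,\theta}(u)=\frac{\sin(k\theta u)}{\pi u}\,e^{-u^2/(2\Delta^2)},\tag{2}$$
where the width $\Delta$ is slightly smaller than $V$. At time $t$, the fan's ripple is multiplied by approximately the Fourier transform of (2) at $kt$. This factor is near $1$ before time $\theta$ and near $0$ afterward. The two ripples thus cancel until time $\theta$, and only the central one remains later.

The change takes time about $1/(kV)$. The bridge noise permits $k$ up to $N^{-1/2}$, which gives about $Q$ disjoint windows. A background with weights proportional to $1/(1+|u|)$ keeps the coupling nonnegative, at the price of a ripple amplitude of order $1/\log N$.

A second coordinate makes the error macroscopic. Late in the flow, it evolves differently on the crests and troughs of the ripple. This rule is the same in all instances, so observing it reveals nothing. The hidden ripple decides how much mass follows each version.

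Hiding a bump in one of many windows is the classical argument of Bakhvalov (1959), and Xun and Price (2026) similarly hide a critical noise level. The disappearance of a ripple under a spread of speeds is phase mixing, familiar from kinetic theory (Gould et al., 1967; Mouhot and Villani, 2011). The new steps are to realize such a window with exact count-FM rates and to amplify its effect invisibly.

### 2.3 Sample generation

The noise that limits the frequency of a ripple also makes the rates locally polynomial, to high accuracy. Our sampler reconstructs them on a moving cell and crosses the cell without further evaluations.

Fix an accuracy $\varepsilon\in(0,1/2)$ and a large constant $A=A(d)$. Let $m$ be the least even integer with $m\ge A\log(N/\varepsilon)$, and set
$$B=(d+2)m,\qquad t_0=\frac{A^7B^3}{N},\qquad \tau=1-\frac{\varepsilon}{8dN},\qquad \Lambda(t)=4N+\frac B{1-t}.$$
The sampler draws $x_0\sim p_0$ and simulates a birth process until time $\tau$. Every rate it uses is clipped to $[0,\Lambda(t)]$.

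**Near the endpoints.** On $[0,t_0]$ and after the last cell, it simulates the oracle rates by thinning (Lewis and Shedler, 1979). Each coordinate receives proposals at rate $\Lambda(t)$, and each proposal costs one evaluation. If $t_0\ge1/4$, it does this on all of $[0,\tau]$.

**In the interior.** At a current state $x_*$ and time $t_*\in[t_0,1-t_0)$, put $s=t_*(1-t_*)$ and $v=Ns$, and define
$$r=\frac m2\left\lfloor\frac{2\sqrt{v/B}}{Am}\right\rfloor,\qquad H=\frac mN\left\lfloor\frac{N}{A^3m}\min\left\{\frac{\sqrt{v/B}}{V},\frac s{B^2}\right\}\right\rfloor.\tag{3}$$
The cell consists of the points
$$(x,t)=(x_*+y+Nh\mathbf 1,\;t_*+h),\qquad \|y\|_\infty\le r,\quad 0\le h\le H.\tag{4}$$
The sampler evaluates the oracle on the grid with $m+1$ equally spaced values of each of $y_1,\dots,y_d,h$. By (3), these nodes have integer states. It interpolates the answers by polynomials of degree $m$ in each variable and simulates with the interpolated rates until time $t_*+H$. It then starts a new cell.

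## 3 Evaluation complexity

**Theorem 1 (lower bound).** *There are absolute constants $c,C,N_0>0$ such that the following holds. Let $N\ge N_0$, let $b\ge1$ be an integer, put $\ell=b+\log N$, and assume $Q\ge\ell^5$. Suppose that a sampler makes at most $Q/\ell^5$ evaluations in expectation, for every coupling in $\mathcal C_d(N,V)$ and every $b$-bit oracle. Then in each case below, there are a coupling in $\mathcal C_d(N,V)$ with uniform source and a $b$-bit oracle for which:*

*(a) if $d\ge1$, then $D_{\mathrm{TV}}(\widehat p,p_1)\ge c/\log N$;*

*(b) if $d\ge2$, then $W_1(\widehat p,p_1)\ge V/\ell^4$;*

*(c) if $d\ge C\log^2N$, then $D_{\mathrm{TV}}(\widehat p,p_1)\ge0.99$.*

**Theorem 2 (upper bound).** *For each $d$ there is a constant $C_d$ such that the following holds for $\varepsilon\in(0,1/2)$ and $b\ge C_d\log(N/\varepsilon)$. For every coupling in $\mathcal C_d(N,V)$ and every $b$-bit oracle, the sampler of Section 2.3 satisfies $D_{\mathrm{TV}}(\widehat p,p_1)\le\varepsilon$. Its expected number of evaluations is at most*
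$$C_d\,Q\,\log^{d+4}(N/\varepsilon).$$

Together the theorems give a threshold. Fix $d\ge2$, take $\varepsilon=1/N$, and let $b$ be a large multiple of $\log N$. Returning $x_0+N\mathbf 1$ costs nothing and has $W_1$ error at most $dV$. With $Q/\operatorname{polylog}N$ evaluations, no sampler improves on this by more than a polylogarithmic factor in the worst case. With $Q\operatorname{polylog}N$ evaluations, the total variation error falls to $1/N$. For $V=N$ the threshold is $\sqrt N$, and the lower bound applies in particular to the class of all couplings with counts at most $10N$.

The hard instances are not badly trained. Their oracles have rate-estimation error $\mathcal E_{\mathrm{rate}}\le d\,4^{-b}$, in the sense of Wei and Pearson. In (a) and (c) one may instead use the exact rates rounded to $b$ binary places (Appendix A.5). Their couplings also minimize the expected number of jumps for the given marginals, because every displacement is positive.

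## 4 Applications

### 4.1 Rate outputs and categorical outputs

A categorical flow model outputs the posterior law of each target coordinate. For $d=1$, its output at $(x_0,0)$ is $\pi(\cdot\mid x_0)$, so one evaluation gives a sample from $p_1$.

By Theorem 1(a), birth and death rates of polylogarithmic precision can require $\sqrt N/\operatorname{polylog}N$ evaluations to reach total variation error below $c/\log N$. Reducing the output size from order $N$ to two therefore has a polynomial worst-case price at sampling time.

### 4.2 Offsetting the target

At fixed spread $V$, the threshold decreases as the displacement $N$ grows. A long displacement requires many jumps, but it also adds noise that smooths the rates. This gives a way around the barrier at training time.

**Corollary 3.** *Let $\pi$ be any coupling of distributions on $\{0,\dots,R\}^d$, with $R\ge1$, and let $\varepsilon\in(0,1/2)$. Add $4R^2+R$ to every target coordinate. Given an oracle with $C'_d\log(R/\varepsilon)$ bits for the shifted coupling, the original target can be sampled to total variation error $\varepsilon$ with $O_d(\log^{d+4}(R/\varepsilon))$ expected evaluations.*

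*Proof.* The shifted coupling lies in $\mathcal C_d(4R^2,2R)$, where $Q=1$. Apply Theorem 2 and subtract the offset. ∎

The intermediate states now fluctuate on the scale of the whole original range. The speedup thus gives up the interpretable count paths that motivate count-FM.

### 4.3 Continuous flow matching

Continuous flow matching uses $X_t=(1-t)X_0+tX_1$ and the velocity $\mathbb E[X_1-X_0\mid X_t=x]$ (Lipman et al., 2023; Liu et al., 2023). Here a $b$-bit oracle returns each velocity coordinate to within $2^{-b}$, for every $t$ and for $p_t$-almost every $x$. There is no bridge noise, so the hidden windows can be arbitrarily short.

**Theorem 4.** *Consider couplings with source uniform on $[0,8]^2$ and displacements in $[1,2]^2$. Let $b\ge1$ and $K\ge2$ be integers. Every sampler that always makes at most $K$ expected evaluations satisfies, for some such coupling and some $b$-bit oracle,*
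$$W_1(\widehat p,p_1)\ge\frac{c}{(b+\log K)^4},$$
*where $c>0$ is an absolute constant.*

With $b=O(\log K)$, no solver therefore converges at a polynomial rate uniformly over these couplings.

## 5 Discussion

We determined, up to logarithmic factors, how many finite-precision rate evaluations count-FM needs on $\mathcal C_d(N,V)$ in fixed dimension. Adaptive time grids, uniformization and inference-time corrections cannot beat the lower bound if they use only these rates. Models that learn other quantities, such as endpoint posteriors or flow maps, are not subject to it.

The results have limits. First, the lower bound is a worst case over couplings. It does not show that independent or minibatch optimal-transport couplings are hard. It is also asymptotic, with large constants, and it does not cover oracles that return exact real numbers.

Second, the upper bound counts evaluations rather than arithmetic operations, and its logarithmic factor is exponential in $d$. It needs all displacements to be of order $N$, since nearly stationary mass can make the rates rough at the lattice scale. For unrestricted couplings without an offset, the fixed-dimension cost lies between $\sqrt N$ and $N$ up to logarithms. We have not closed this gap.

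In short, two rates per coordinate suffice to define a count flow, but they can store the target in a form that takes polynomially many evaluations to read.

## Appendix A. Lower-bound details and derivations

We first construct the ripple, then build the hard couplings, and finally convert hidden windows into sampling error.

Both appendices use Bernstein's inequality. If $Y$ is binomial or Poisson with variance at most $w$, then
$$\mathbb P\big(\pm(Y-\mathbb EY)\ge y\big)\le\exp\Big(-\frac{y^2}{2w+2y/3}\Big).\tag{5}$$
The same bound holds for the running supremum of a martingale that starts at $0$, has jumps of size at most $1$, and has predictable quadratic variation at most $w$ (van de Geer, 1995).

### A.1 Streams and displacement laws

In this appendix $B=C_0\ell$, where $C_0$ is a large absolute constant, and $N$ is large in terms of $C_0$. We write $X\approx Y$, and call $X-Y$ negligible, if $|X-Y|\le N^{C}e^{-B}$ for an absolute constant $C$ independent of $C_0$. Only finitely many such exponents $C$ occur. We choose $C_0$ so that every negligible quantity is at most $2^{-b-2}$.

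Put
$$M=N+\frac V2,\qquad L=8N,\qquad \Delta=\frac{V}{16\sqrt B},\qquad Z=2\log\Big(1+\frac V4\Big),\qquad a=\frac1{28Z}.$$
Let $I$ be the set of integers in $[N,N+V]$. Let $\mathcal B$, the *bulk*, be the set of integers in $[2N,7N]$.

We describe a one-dimensional coupling by the law of $(x_0,n)$. For a signed measure $\xi$ on such pairs and $t\in[0,1]$, define $\Phi_t^\xi=(\rho_t^\xi,J_t^\xi)$ by
$$\rho_t^\xi(x)=\sum_{x_0,n}\xi(x_0,n)\,\mathrm{Bin}(x-x_0;n,t),\qquad J_t^\xi(x)=\sum_{x_0,n}\xi(x_0,n)\,n\,\mathrm{Bin}(x-x_0;n-1,t).$$
This agrees with (1), because $\frac{n-j}{1-t}\mathrm{Bin}(j;n,t)=n\,\mathrm{Bin}(j;n-1,t)$. If $f$ is bounded on $\mathbb Z$ and $\xi=f\otimes\mathrm{Poi}_\nu$, Poisson thinning gives
$$\rho_t^\xi=f*\mathrm{Poi}_{\nu t},\qquad J_t^\xi=\nu\,\rho_t^\xi.\tag{6}$$
For $|\nu-M|\le V/4$, (5) bounds $\sum_{n\notin I}(1+n)\mathrm{Poi}_\nu(n)$ by $CNe^{-cQ^2}$. Restricting $n$ to $I$ therefore changes (6) negligibly when $|f|\le1$.

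Call a frequency $k$ *admissible* if $2560B/V\le k\le N^{-1/2}$. For such $k$, define the window half-width
$$\delta_k=\frac{160B}{kV}=\frac{10\sqrt B}{k\Delta}\le\frac1{16}.$$
For $n\in I$ and $\theta\in[1/8,3/4]$, let
$$P^\circ(n)=\mathrm{Poi}_M(n),\qquad S^\circ_{k,\theta}(n)=\int_{-V/4}^{V/4}\sigma_{k,\theta}(u)\,\mathrm{Poi}_{M+u}(n)\,du,$$
$$F^\circ(n)=\frac12P^\circ(n)+\frac1{2Z}\int_{-V/4}^{V/4}\frac{\mathrm{Poi}_{M+u}(n)}{1+|u|}\,du .$$
Each has total mass $\approx1$; for $S^\circ$ this is shown in Appendix A.2. Let $P$, $S_{k,\theta}$ and $F$ be their normalizations to mass $1$. Since $|\sigma_{k,\theta}(u)|\le1/(1+|u|)$,
$$P\le3F,\qquad |S_{k,\theta}|\le3ZF.\tag{7}$$
By symmetry in $u$, the mean of $F$ is $\approx M$.

Let $U$ be uniform on $\{0,\dots,L-1\}$, and define the base coupling $\bar\pi=U\otimes F$. For $|f|\le1$, write
$$\bar P[f]=(Uf)\otimes P,\qquad f_t=\rho_t^{f\otimes P}\approx f*\mathrm{Poi}_{Mt}.$$
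Displacements are at most $2N$, so every starting point that can reach the bulk lies in the support of $U$. Hence, on $\mathcal B$,
$$\rho_t^{\bar\pi}=1/L,\qquad J_t^{\bar\pi}\approx M/L,\qquad \Phi_t^{\bar P[f]}\approx f_t\,\Phi_t^{\bar\pi}.\tag{8}$$

### A.2 A ripple that appears at a chosen time

Let $\gamma_w$ be the centered Gaussian density with standard deviation $w$. Define the envelope
$$\chi(x)=\mathbf 1\{2N\le x\le5N\}\int_{3N}^{4N}\gamma_\Delta(x-y)\,dy .$$
It takes values in $[0,1]$ and is at least $1/3$ on $[3N,4N]$. Define
$$\xi_{k,\theta}(x_0,n)=\frac1L\,\chi(x_0)\cos(kx_0)\,\big(P(n)-S_{k,\theta}(n)\big).$$

**Lemma 5.** *Let $k$ be admissible, $\theta\in[1/8,3/4]$, $g(x)=\chi(x)\cos(kx)$ and $\xi=\xi_{k,\theta}$.*

*(i) We have $\sum_n\xi(x_0,n)=0$ and $|\xi|\le6Z\bar\pi$, and $\Phi_t^\xi$ vanishes outside $\mathcal B$.*

*(ii) On $\mathcal B$, we have $\Phi_t^\xi\approx0$ for $t\le\theta-\delta_k$, and $\Phi_t^\xi\approx g_t\Phi_t^{\bar\pi}$ for $t\ge\theta+\delta_k$.*

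*(iii) With $\varphi_k(x)=\cos(kx-M\sin k)$, we have $\sum_x\rho_1^\xi(x)\varphi_k(x)\ge c$.*

*Proof.* We begin with a single plane wave $f(x)=e^{ik'x}$, where $k'=k+\zeta$ and $|\zeta|\le2\sqrt B/\Delta$. Note that $|\zeta|\le k/80$. Put
$$w=t(e^{-ik'}-1),\qquad z=iw=t\sin k'-it(1-\cos k').$$
Then $f*\mathrm{Poi}_{\nu t}=e^{\nu w}f$ and $|e^{Mw}|\le1$. Moreover,
$$|\operatorname{Im}z|\le k'^2/2\le1/N\le1/\Delta,\qquad \operatorname{Re}z\ge0,\qquad |\operatorname{Re}z-tk|\le|\zeta|+k'^3/6\le3\sqrt B/\Delta.\tag{9}$$

By (6), the measure $f\otimes S^\circ_{k,\theta}$ satisfies
$$\rho_t\approx fe^{Mw}\int_{-V/4}^{V/4}e^{-iuz}\sigma_{k,\theta}(u)\,du,\qquad J_t-M\rho_t\approx fe^{Mw}\int_{-V/4}^{V/4}u\,e^{-iuz}\sigma_{k,\theta}(u)\,du .$$
Both integrands have modulus at most $\exp(|u|/\Delta-u^2/(2\Delta^2))$, and $V/4=4\sqrt B\Delta$. Extending the integrals to $\mathbb R$ therefore changes them negligibly.

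Since $\frac{\sin(k\theta u)}{\pi u}=\frac1{2\pi}\int_{-k\theta}^{k\theta}e^{i\omega u}\,d\omega$, the extended integrals equal $\Psi(z)$ and $i\Psi'(z)$, where
$$\Psi(z)=\int_{-k\theta}^{k\theta}\gamma_{1/\Delta}(\omega-z)\,d\omega,\qquad \Psi'(z)=\gamma_{1/\Delta}(k\theta+z)-\gamma_{1/\Delta}(k\theta-z).$$
The integral of $\gamma_{1/\Delta}(\omega-z)$ over all real $\omega$ is $1$. By (9), its modulus is at most $2\gamma_{1/\Delta}(\omega-\operatorname{Re}z)$.

Suppose $|t-\theta|\ge\delta_k$. Then (9) puts $\operatorname{Re}z$ at distance at least $7\sqrt B/\Delta$ from both points $\pm k\theta$, and it lies between them exactly when $t<\theta$. Gaussian tail bounds give
$$\Psi(z)\approx\mathbf 1\{t<\theta\},\qquad\Psi'(z)\approx0 .$$
Taking $t=0$ shows that $S^\circ_{k,\theta}$ has mass $\approx1$, as claimed earlier. Consequently,
$$\Phi_t^{f\otimes S_{k,\theta}}\approx\mathbf 1\{t<\theta\}\,\Phi_t^{f\otimes P}\qquad\text{whenever }|t-\theta|\ge\delta_k.\tag{10}$$

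**Part (i).** The first two statements follow from the normalization and (7). The last holds because $\chi$ is supported in $[2N,5N]$ and $n\le2N$.

**Part (ii).** Removing the indicator in $\chi$ changes $g$ by at most $2e^{-128B}$. Also,
$$\gamma_\Delta(x-y)=(\sqrt{2\pi}\Delta)^{-1}\,\mathbb E\,e^{i\zeta(x-y)},\qquad\zeta\sim\mathcal N(0,\Delta^{-2}).$$
Up to a negligible error, $g$ is therefore the real part of a superposition of waves $e^{i(k+\zeta)x}$. The modulus of the mixing measure is at most $N$ times the law of $\zeta$.

The event $|\zeta|>2\sqrt B/\Delta$ has probability at most $2e^{-2B}$. Each wave contributes at most $6NZ$ to $\rho$ or $J$, so these waves are negligible. The other waves satisfy (10), and hence so does $g$. Subtracting and applying (8) proves (ii).

**Part (iii).** By (ii) at $t=1$ and the Poisson characteristic function,
$$\sum_x\rho_1^\xi(x)\varphi_k(x)\approx\frac1L\sum_{x_0,n}g(x_0)P(n)\varphi_k(x_0+n)\approx\frac{e^{-M(1-\cos k)}}{L}\sum_{x_0}\chi(x_0)\cos^2(kx_0).$$
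Here $M(1-\cos k)\le3/4$. Since $kN\ge2560B$, the sum of $\cos^2(kx_0)$ over $[3N,4N]$ is at least $N/4$. This proves (iii). ∎

### A.3 Hard couplings in one coordinate

Suppose $\pi=\pi^0\pm a\eta$, where $\eta$ is a signed measure. Linearity of (1) gives
$$\lambda_{t,i}-\lambda^0_{t,i}=\pm a\,\frac{J^\eta_{t,i}-\lambda^0_{t,i}\,p^\eta_t}{p_t}.\tag{11}$$
The numerator vanishes whenever the density and fluxes of $\eta$ are a common multiple of those of $\pi^0$.

Take $k=N^{-1/2}$, and for $\theta\in[1/8,3/8]$ define
$$\pi^0=\bar\pi,\qquad\pi^{\theta,\pm}=\bar\pi\pm a\,\xi_{k,\theta}.$$
By Lemma 5(i), these are couplings in $\mathcal C_1(N,V)$ with source $U$. They lie between $\frac34\bar\pi$ and $\frac54\bar\pi$.

Outside $\mathcal B$, their rates agree exactly. On $\mathcal B$ we have $p_t\ge1/(2L)$. Lemma 5(ii) and (11) then show that the rates are all $\approx M$ when $|t-\theta|\ge\delta_k$. Finally, Lemma 5(iii) gives
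$$D_{\mathrm{TV}}(p_1^{\theta,+},p_1^{\theta,-})\ge ca\ge c'/\log N.\tag{12}$$

### A.4 Hard couplings in two coordinates

**The first coordinate.** Let $m$ be the least odd integer with $m\ge B$, and put
$$k=\frac1{m\sqrt N},\qquad g(x)=\chi(x)\cos^m(kx),\qquad h(x)=\operatorname{sgn}\cos(kx).$$
Write $\cos^m y=\sum_jc_j\cos(jy)$, where $j$ runs over the odd integers from $1$ to $m$, $c_j\ge0$ and $\sum_jc_j=1$. Every frequency $jk$ is admissible, because $Q\ge\ell^5\ge2560Bm$ for large $N$.

For $\theta\in[1/8,3/8]$, set
$$\xi_\theta=\sum_jc_j\,\xi_{jk,\theta}.$$
By linearity, $\xi_\theta$ satisfies Lemma 5(i) and (ii) with this $g$ and half-width $\delta_k=160Bm/Q$.

The high power of the cosine keeps $g$ away from the sign changes of $h$. Precisely, we claim that
$$(gh)_t\approx g_t\,h_t.\tag{13}$$
By (5), a $\mathrm{Poisson}(Mt)$ variable lies within $3\sqrt{NB}$ of $Mt$, except with negligible probability. Within this distance of $y=x-Mt$, the function $\cos(k\,\cdot)$ changes by at most $3\sqrt B/m\le1/12$. If $|\cos(ky)|\ge1/4$, then $h$ is constant there, and both sides of (13) are $\approx h(y)g_t(x)$. Otherwise $|g|\le3^{-m}$ there, and both sides are negligible. This proves (13).

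**The second coordinate.** Let $\kappa=2560B/V$ be the smallest admissible frequency, and put $\Gamma=a\,\xi_{\kappa,3/4}$. By Lemma 5, $|\Gamma|\le\bar\pi/4$, its source marginal is zero, and $\Phi_t^\Gamma\approx0$ for $t\le1/2$.

**The couplings.** With tensor products now taken across the two coordinates, define
$$\pi^0=\bar\pi\otimes\bar\pi+\tfrac13\bar P[h]\otimes\Gamma,\qquad \eta_\theta=\xi_\theta\otimes\bar\pi+\tfrac13\bar P[gh]\otimes\Gamma,\qquad \pi^{\theta,\pm}=\pi^0\pm a\,\eta_\theta.$$
By (7), each term containing $\Gamma$ has modulus at most $\frac14\bar\pi\otimes\bar\pi$. Also,
$$a|\eta_\theta|\le\frac{6Z+1/4}{28Z}\,\bar\pi\otimes\bar\pi\le\tfrac14\,\bar\pi\otimes\bar\pi .$$
Thus $\pi^0$ and $\pi^{\theta,\pm}$ lie between $\frac12$ and $\frac32$ times $\bar\pi\otimes\bar\pi$. They have source $U\otimes U$ and belong to $\mathcal C_2(N,V)$.

We next show that the rates of $\pi^{\theta,\pm}$ and $\pi^0$ differ negligibly when $|t-\theta|\ge\delta_k$. A product measure $\xi\otimes\xi'$ has density $\rho\rho'$ and fluxes $J\rho'$ and $\rho J'$. These are entries of $\Phi^\xi\otimes\Phi^{\xi'}$.

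**Case 1: $x^{(1)}\notin\mathcal B$.** Here $\eta_\theta$ contributes nothing, so the rates agree exactly.

**Case 2: $x^{(1)}\in\mathcal B$ and $x^{(2)}\notin\mathcal B$.** All terms containing $\Gamma$ vanish. The rates are those of the products $(\bar\pi\pm a\xi_\theta)\otimes\bar\pi$ and $\bar\pi\otimes\bar\pi$. The second rates agree exactly, and the first rates differ negligibly as in Appendix A.3.

**Case 3: both coordinates lie in $\mathcal B$.** Now $p_t\ge1/(2L^2)$, and the rates of $\pi^0$ are at most $6N$. If $t\le\theta-\delta_k$, both terms of $\eta_\theta$ have negligible density and fluxes.

If $t\ge\theta+\delta_k$, then by (8) the density and fluxes of $\pi^0$ are, up to negligible errors, the entries of
$$\Phi_t^{\bar\pi}\otimes\Big(\Phi_t^{\bar\pi}+\tfrac13h_t(x^{(1)})\,\Phi_t^\Gamma\Big).$$
By Lemma 5(ii) and (8), those of $\eta_\theta$ are likewise the entries of
$$\Phi_t^{\bar\pi}\otimes\Big(g_t(x^{(1)})\,\Phi_t^{\bar\pi}+\tfrac13(gh)_t(x^{(1)})\,\Phi_t^\Gamma\Big).$$
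By (13), the second expression is $\approx g_t(x^{(1)})$ times the first. In both time ranges, (11) shows that the rates differ negligibly.

**Separation of the targets.** Integrate $\varphi_\kappa$ of the second target coordinate against $\eta_\theta$. The first term contributes zero, because $\xi_\theta$ has total mass zero. Since $gh=|g|$, Lemma 5(iii) shows that the second term contributes at least $ca\,L^{-1}\sum_x|g(x)|$.

We have $|\cos y|^m\ge1/2$ whenever $y$ is within $m^{-1/2}$ of a multiple of $\pi$. The corresponding intervals in $x$ have length $2\sqrt{mN}$ and period $\pi m\sqrt N=o(N)$. Hence $\sum_x|g(x)|\ge cN/\sqrt m$, and
$$\mathbb E_{p_1^{\theta,+}}\varphi_\kappa(x^{(2)})-\mathbb E_{p_1^{\theta,-}}\varphi_\kappa(x^{(2)})\ge\frac{ca^2}{\sqrt m}\ge c'\ell^{-5/2}.\tag{14}$$

### A.5 From hidden windows to sampling error

We now prove Theorem 1. In either construction, let $O^0$ return the exact rates of $\pi^0$. Let $O^{\theta,\pm}$ return the exact rates of $\pi^{\theta,\pm}$ when $|t-\theta|<\delta_k$, and agree with $O^0$ at all other times. All these oracles return zero off the common support of the marginals. By Appendices A.3 and A.4, $O^{\theta,\pm}$ is a $b$-bit oracle for $\pi^{\theta,\pm}$.

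There are at least $1/(8\delta_k)\ge cQ/\ell^2$ disjoint windows centered in $[1/8,3/8]$. Run the sampler on $O^0$, and let $q$ be its output law. Each evaluation falls in at most one window. Some window is therefore queried with probability at most
$$\frac{Q/\ell^5}{cQ/\ell^2}=C\ell^{-3}.$$
Fix its center $\theta$. With the same random seed, the runs on $O^0$ and $O^{\theta,\pm}$ coincide unless the first run queries this window. Their output laws thus satisfy
$$D_{\mathrm{TV}}(\widehat p^{\,\pm},q)\le C\ell^{-3}.\tag{15}$$

**Part (a).** Use the one-coordinate construction. By (12), (15) and the triangle inequality, one sign has error at least $c'/(2\log N)-C\ell^{-3}\ge c/\log N$.

**Part (b).** Use the two-coordinate construction. By (14) and (15), for one sign the expectations of $\varphi_\kappa(x^{(2)})$ under the output and the target differ by at least $c\ell^{-5/2}$. This function is $\kappa$-Lipschitz, so for large $N$,
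$$W_1(\widehat p,p_1)\ge c\ell^{-5/2}/\kappa\ge c'V\ell^{-7/2}\ge V/\ell^4.$$
In both parts, additional coordinates are independent copies of $\bar\pi$.

**Part (c).** For $s\in\{+,-\}^d$, use $\bigotimes_i\pi^{\theta,s_i}$ from Appendix A.3, with the same $\theta$ in all coordinates. The rates of a product coupling are computed coordinatewise. Hence a single $\theta$ satisfies (15) for every $s$.

Let $p_s$ be the target, and put $\varrho=\sum_x\sqrt{p_1^{\theta,+}(x)\,p_1^{\theta,-}(x)}$. By (12) and the inequality $D_{\mathrm{TV}}^2\le1-\varrho^2$, we have $\varrho\le1-c/\log^2N$. For uniformly random $s$, Cauchy–Schwarz gives
$$\mathbb E_s\big[1-D_{\mathrm{TV}}(q,p_s)\big]\le\sum_x\sqrt{q(x)}\;\mathbb E_s\sqrt{p_s(x)}\le\Big(\frac{1+\varrho}2\Big)^{d/2}\le e^{-c'd/\log^2N}.$$
This is at most $0.005$ when $d\ge C\log^2N$. Together with (15), it proves (c). ∎

**Quality of the oracles.** The quantity $\mathcal E_{\mathrm{rate}}$ is the time integral of the expected sum of $u\log(u/u')-u+u'$ over the true rates $u$ and oracle rates $u'$. Each term is at most $(u-u')^2/u'$. Our oracles err in coordinate $i$ only when $x^{(i)}\in\mathcal B$, where $u'\ge N/3$. Hence $\mathcal E_{\mathrm{rate}}\le d\,4^{-b}$.

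In (a) and (c), outside the window, the perturbed and unperturbed rates either agree exactly or both lie within $2^{-b-2}$ of $M\in\frac12\mathbb Z$. They therefore round to the same $b$ binary places, and the proof also applies to rounded exact rates.

### A.6 Continuous flow matching

To prove Theorem 4, take $V=N=N_1(Kb)^{12}$, where $N_1$ is a large absolute integer. Then $K\le Q/\ell^5$ and $\ell\le C(b+\log K)$.

Repeat the construction on $\mathbb R$, with $U$ uniform on $[0,L]$ and with $\mathrm{Poi}_\nu$ replaced by the point mass at $\nu$. For straight paths, (6) becomes
$$\rho_t(x)=f(x-\nu t),\qquad J_t=\nu\rho_t,$$
and the velocity is $J_t/\rho_t$. The displacements already lie in $[N,2N]$, and (7) holds as an inequality between measures.

Three formulas simplify:

- In Lemma 5, we have $w=-itk'$ and $z=tk'$, so (9) still holds.
- In Lemma 5(iii), take $\varphi_k(x)=\cos(k(x-M))$. The damping factor is then $1$.
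- Identity (13) is exact, because $f_t(x)=f(x-Mt)$.

The rest of the proof of part (b) is unchanged, with integrals in place of sums. It gives $W_1\ge N/\ell^4$. Dividing positions and velocities by $N$ only improves the oracle's accuracy and proves Theorem 4. ∎

## Appendix B. Error analysis of the sampler

We prove Theorem 2, using the notation of Section 2.3 and assuming $b\ge2B$. Let $X_t$ be the Markov process with the exact rates. Call $(x,t)$ *typical* if $p_t(x)\ge e^{-B}$. For each $t$,
$$\mathbb P\big((X_t,t)\text{ is not typical}\big)\le(10N+1)^de^{-B}\le e^{-m}.\tag{16}$$

### B.1 Rates at typical states

Under the bridge, the number $Y$ of remaining jumps in coordinate $i$ is conditionally $\mathrm{Binomial}(n_i,1-t)$. Since $n_i\le2N$, we have $\mathbb Ee^Y\le e^{4N(1-t)}$. The conditional mean of $Y$ given the current state $x$ is $(1-t)\lambda_{t,i}(x)$. Jensen's inequality gives
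$$e^{(1-t)\lambda_{t,i}(x)}\le e^{4N(1-t)}/p_t(x).$$
Thus $\lambda_{t,i}(x)\le\Lambda(t)$ at typical points, where clipping cannot increase the error. At every point of the support, $\lambda_{t,i}(x)\le2N/(1-t)$.

The same argument applies to birth and death rates whenever displacements are $O(N)$ in absolute value. Thinning alone therefore gives the $N\operatorname{polylog}N$ bound for unrestricted couplings mentioned in Section 5.

### B.2 Local analyticity

Fix a typical cell center $(x_*,t_*)$. Then $v\ge A^7B^3/2$. Both floors in (3) have arguments at least $1$, so each loses at most a factor of $2$.

For a small constant $c_d>0$ independent of $A$, consider the complex polydisc
$$\mathcal D=\Big\{(y,h):\ \|y\|_\infty\le c_d\sqrt{v/B},\quad |h|\le c_d\min\big\{\sqrt{v/B}\,/\,V,\ s/B\big\}\Big\},$$
with $(x,t)$ defined from $(y,h)$ as in (4). Put
$$G=16\big(V+\sqrt{Bv}/s\big)\le32N.$$

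**Lemma 6.** *For each $i$ there is an analytic function $\widetilde\lambda_i$ on $\mathcal D$ with $|\widetilde\lambda_i-N|\le G$. At every real point of $\mathcal D$ with $x\in\mathbb Z^d$, we have $p_t(x)>0$ and $|\lambda_{t,i}(x)-\widetilde\lambda_i|\le e^{-B}$.*

*Proof.* For an endpoint pair, define the deviations $e_l=x^{(l)}-x_0^{(l)}-n_lt$. On $\mathcal D$, each differs from its value at the center by $y_l-(n_l-N)h$, which has modulus at most $\sqrt{Bv}$. Call the pair *near* if $|e_l|\le6\sqrt{Bv}$ at the center for every $l$, and *far* otherwise.

**Far pairs.** At a real point of $\mathcal D$, some $|e_l|$ is at least $5\sqrt{Bv}$, while the corresponding binomial variance is at most $3v$. By (5), its probability mass is at most $e^{-3B}$. Far pairs therefore contribute at most $e^{-3B}$ to $p_t(x)$. Since $1/(1-t)\le2N$, they contribute at most $4N^2e^{-3B}$ to $J_{t,i}(x)$.

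**Near pairs.** Suppress the coordinate index and extend the binomial mass function to
$$\beta(j,t)=\frac{\Gamma(n+1)}{\Gamma(j+1)\Gamma(n-j+1)}\,t^j(1-t)^{n-j},\qquad j=nt+e,$$
where $\Gamma$ now denotes the Gamma function. On $\mathcal D$ we have $|e|\le7\sqrt{Bv}\le v/10$ and $|h|\le s/10$. Thus $j$ and $n-j$ lie within relative distance $1/5$ of $nt_*$ and $n(1-t_*)$, both of which are at least $v$.

The digamma function satisfies $\psi(z+1)=\log z+O(1/|z|)$ in the right half-plane. Therefore
$$\partial_j\log\beta=\log\Big(1-\frac e{n(1-t)}\Big)-\log\Big(1+\frac e{nt}\Big)+O(1/v)=-\frac e{nt(1-t)}+O(B/v),$$
while $\partial_t\log\beta=e/(t(1-t))$. In the moving coordinates these give
$$\partial_y\log\beta=O\big(\sqrt{B/v}\big),$$
$$\partial_h\log\beta=(\partial_t+N\partial_j)\log\beta=\frac{e\,(n-N)}{nt(1-t)}+O(B/s)=O\big(V\sqrt{B/v}+B/s\big).$$
For small enough $c_d$, the logarithm of the product of the $d$ binomial factors thus stays within $1/4$ of its central value on $\mathcal D$.

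Let $\widetilde p$ and $\widetilde J_i$ be the analytic extensions of the sums (1) over near pairs. Every summand of $\widetilde p$ is nonnegative at the center, so
$$|\widetilde p-\widetilde p(0)|\le(e^{1/4}-1)\,\widetilde p(0)\le0.3\,\widetilde p(0),\qquad\widetilde p(0)\ge e^{-B}-e^{-3B}.$$
Hence $\widetilde\lambda_i=\widetilde J_i/\widetilde p$ is analytic on $\mathcal D$.

The extra factor in each summand of $\widetilde J_i$ is $n_i-e_i/(1-t)$. It lies within $V+8\sqrt{Bv}/s$ of $N$, which gives $|\widetilde\lambda_i-N|\le G$. At real lattice points we have $p_t(x)\ge\widetilde p\ge e^{-B}/3$. Restoring the far pairs changes the ratio by at most $CN^2e^{-2B}\le e^{-B}$. ∎

### B.3 Interpolation error

For large $A$, the polydisc $\mathcal D$ contains the cell multiplied by any complex number of modulus at most $e^{d+2}$. Apply Cauchy's estimate along complex lines through the center. It shows that the Taylor polynomial of $\widetilde\lambda_i$ of total degree $m$ has error at most $Ge^{-(d+2)m}=Ge^{-B}$ on the cell. The interpolation reproduces this polynomial exactly.

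For $m+1$ equally spaced nodes, the $j$th Lagrange polynomial has modulus at most $\binom mj$ between the extreme nodes. Interpolation in $d+1$ variables therefore amplifies errors at the nodes by at most $2^{m(d+1)}$. By Lemma 6, at every lattice point of the cell the interpolated rate differs from the exact rate by at most
$$\big(1+2^{m(d+1)}\big)\big(Ge^{-B}+e^{-B}+2^{-b}\big)\le CNe^{-m}.\tag{17}$$

### B.4 Probability of leaving a cell

Until the exact process leaves the cell, Lemma 6 places its rates within $G+1$ of $N$. Up to that time, $X^{(i)}_{t_*+h}-x_*^{(i)}-Nh$ is the sum of a drift and a martingale with unit jumps.

By (3), for large $A$ the drift has modulus at most
$$H(G+1)\le CA^{-3}\sqrt{v/B}\le r/2.$$
The martingale has predictable quadratic variation at most $34NH$. Also, (3) gives $r^2/(NH)\ge AB/4$ and $r\ge AB$. The martingale form of (5) then yields, given a typical center,
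$$\mathbb P\big(X\text{ leaves the cell before time }t_*+H\big)\le2d\,e^{-B}.\tag{18}$$

### B.5 Overall error and number of evaluations

Let $\widehat\lambda_{t,i}$ be the rate that the sampler would use if its history were that of $X$. Couple the two processes so that they jump together at the smaller of their two rates. They then separate at rate $\sum_i|\lambda_{t,i}-\widehat\lambda_{t,i}|$.

The bridge has an unfinished jump at time $\tau$ with probability at most $2dN(1-\tau)=\varepsilon/4$. Hence
$$D_{\mathrm{TV}}(\widehat p,p_1)\le\underbrace{\varepsilon/4}_{\text{stopping at }\tau}+\underbrace{\int_0^\tau\mathbb E\sum_{i=1}^d\big|\lambda_{t,i}(X_t)-\widehat\lambda_{t,i}\big|\,dt}_{\text{rate reconstruction}}.$$

The starting times of the cells are deterministic. By (16) and (18), for each fixed $t$ the following hold except with probability at most $(2d+2)e^{-m}$. The current point is typical, and, if $t$ lies in a cell, the center is typical and $X_t$ is still in the cell.

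On this event, each rate error is at most $CNe^{-m}$, by Appendix B.1 and (17). Off this event, it is at most $4N+(B+2N)/(1-\tau)$. The integral is therefore at most $C'_d\,mN^2e^{-m}/\varepsilon$, where $C'_d$ does not depend on $A$. For large $A$ this is at most $\varepsilon/2$, which proves the accuracy claim.

It remains to count evaluations. Thinning uses in expectation
$$O_d\big(Nt_0+B\log(N/\varepsilon)\big)=O_d(B^3)$$
evaluations, including when $t_0\ge1/4$. Within a cell, $t(1-t)$ changes by at most a factor of $2$. By (3), the number of cells is at most
$$C_d\int_{t_0}^{1-t_0/2}\left(\frac{Q\sqrt B}{\sqrt{t(1-t)}}+\frac{B^2}{t(1-t)}\right)dt=O_d\big(Q\sqrt B+B^2\log N\big).$$
Each cell costs $(m+1)^{d+1}$ evaluations. Since $Q\ge1$ and $B=O_d(\log(N/\varepsilon))$, the expected total is $O_d\big(Q\log^{d+4}(N/\varepsilon)\big)$. This proves Theorem 2. ∎
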